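# One Invariant Suffices for Generalized Smooth Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent ascent (GDA) is a basic tool for minimax problems in machine learning, many of which have no global smoothness constant. Xian, Chen and Huang (2024) showed that GDA keeps its usual rate on nonconvex strongly-concave problems under generalized smoothness. Their proof controls four quantities by a simultaneous induction, inside which an error recursion is unrolled and summed. We give a short, self-contained proof that controls one quantity. A suitably weighted Lyapunov function certifies the local smoothness needed for its own decrease, and the theorem follows by telescoping, with weaker hypotheses and a smaller constant. The same lemmas cover GDmax. They also cover SGDA and SGDmax after a correction of the batch sizes; a counterexample shows that some correction is necessary.

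## 1. Introduction

Adversarial training, generative modeling and robust optimization all lead to problems of the form

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$

where $\mathcal Y\subseteq\mathbb R^{d_2}$ is nonempty, closed and convex. We take $f$ to be strongly concave in $y$ and possibly nonconvex in $x$. Each $x$ then has a unique best response $y^*(x)$, and the goal is to make the gradient of $\Phi(x)=f(x,y^*(x))$ small.

The classical theory assumes that $\nabla f$ is globally Lipschitz, which excludes even $f(x,y)=yx^2-y^2/2$. Xian, Chen and Huang (2024), cited below as XCH, let the local Lipschitz constants grow with the gradient. Their main result, Theorem 4.4, is that GDA still converges at the classical rate. They state companion theorems for GDmax, SGDA and SGDmax.

The difficulty is to keep the iterates where the local constants are under control. XCH do so by a joint induction on $\|\nabla\Phi(x_t)\|$, $\|\nabla_xf(x_t,y_t)\|$, $\|\nabla_yf(x_t,y_t)\|$ and $\|y_t-y^*(x_t)\|$. Each induction step uses the entire past trajectory. We show that one scalar inequality about the current iterate is enough.

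Our contributions are the following.

- We prove the GDA theorem of XCH at full strength from a single invariant. The whole proof is Appendix A, and it uses only elementary calculus and convexity.
- We obtain their GDmax theorem, also at full strength, in one further paragraph.
- We show that their two stochastic theorems fail as printed, and we derive corrected versions from the same lemmas.

## 2. Preliminary

### 2.1. Minimax Optimization Algorithms

GDA makes one ascent step per descent step, while GDmax (Jin et al., 2020) runs an inner loop of ascent steps. Under Lipschitz smoothness, Lin et al. (2020) analyzed these methods and their stochastic versions through the regularity of $y^*$ and $\Phi$ and a recursion for $\|y_t-y^*(x_t)\|^2$. Chen et al. (2021) showed, also under Lipschitz smoothness, that $\Phi(x)$ plus a multiple of $\|y-y^*(x)\|^2$ decreases along GDA. Our Lyapunov function has their form. What we add is a weight for which a single sublevel set supplies every local estimate.

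### 2.2. Generalized Smoothness

Zhang et al. (2019) allowed the smoothness constant to grow linearly with the gradient norm. Li et al. (2023) allowed sub-quadratic growth. We use their idea of bounding the gradient by the function gap, together with a stopping time in the stochastic case. More recently, Gao and Liu (2026) analyzed a normalized momentum method for minimax problems under linear growth. The following is Definition 2.5 of XCH.

**Definition 2.1.** Let $l_x,l_y$ be positive, continuous and non-decreasing. A differentiable $f$ is *$l_x$-$l_y$-smooth* if, for every $z_0\in\mathbb R^{d_1}\times\mathcal Y$ and all $G_1,G_2>0$, the maps $\nabla_xf$ and $\nabla_yf$ are Lipschitz with respective constants

$$L_1=l_x(\|\nabla_xf(z_0)\|+G_1),\qquad L_2=l_y(\|\nabla_yf(z_0)\|+G_2)\tag{2}$$

on the ball in $\mathbb R^{d_1}\times\mathcal Y$ with center $z_0$ and radius $G_1/L_1+G_2/L_2$.

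## 3. Algorithms

The algorithms are those of XCH. They start from $(x_0,y_0)$ with $y_0\in\mathcal Y$. At iteration $t$ they compute $v_t=\nabla_xf(x_t,y_t)$, choose a scale $S_t>0$, and set

$$x_{t+1}=x_t-h_tv_t,\qquad h_t=\eta/S_t>0.$$

**Algorithm 1 (Generalized GDA).** Set $y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta_y\nabla_yf(x_t,y_t))$.

**Algorithm 2 (Generalized GDmax).** Obtain $y_{t+1}$ from $y_t$ by $K$ applications of the map $y\mapsto\Pi_{\mathcal Y}(y+\eta_y\nabla_yf(x_{t+1},y))$.

SGDA and SGDmax replace each partial gradient by an average of fresh independent stochastic gradients, with batch size $b_x$ for $x$ and $b_y$ for $y$. The scale $S_t$ may depend on everything observed so far, including $v_t$.

## 4. Convergence Analysis

### 4.1. Main Theorems

We work under the assumptions of XCH.

**Assumption 4.1.** $\Phi^*=\inf_x\Phi(x)$ is finite.

**Assumption 4.2.** Every $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$, where $\mu>0$.

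**Assumption 4.3.** The function $f$ is $l_x$-$l_y$-smooth, and $l_x(u)/u^2\to0$ as $u\to\infty$. Either $\mathcal Y=\mathbb R^{d_2}$ or $l_y$ is constant.

The last alternative lists the two cases that XCH treat. Throughout, $\eta_y$ and the condition number $\kappa\ge1$ are any numbers with

$$l_y(0)\le1/\eta_y\le\kappa\mu.\tag{3}$$

XCH take $\kappa=l_y(4G_y)/\mu$ and $1/\eta_y\in\{l_y(2G_y),l_y(4G_y)\}$, where $G_y=\|\nabla_yf(x_0,y_0)\|$. These choices satisfy (3).

Let $\Delta=\Phi(x_0)-\Phi^*$. Given a level $E>0$, define

$$G=\max\{u>0: u^2\le4\kappa\, l_x(2u)E\},\qquad L=l_x(2G).\tag{4}$$

The maximum exists because $l_x$ is positive, continuous and sub-quadratic. Continuity also gives $G^2=4\kappa LE$. For the levels chosen below, $G$ is exactly the constant $G_x$ of XCH.

#### 4.1.1. Analysis Results of GDA

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold and take $E=2\Delta$. Suppose that $h_t\le1/(16\kappa^2L)$ for all $t$ and that $\|y_0-y^*(x_0)\|\le G/L$. Then, for every $T\ge1$, Generalized GDA satisfies*

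$$\frac1T\sum_{t=0}^{T-1}\frac{\|\nabla\Phi(x_t)\|^2}{S_t}\le\frac{4\Delta}{\eta T}.\tag{5}$$

Theorem 4.4 of XCH has $5$ in place of $4$, and it multiplies the bounds on $h_t$ and $\|y_0-y^*(x_0)\|$ by a constant $C_0\le1$. It is therefore a consequence of the theorem above.

#### 4.1.2. Analysis Results of GDmax

**Theorem 4.5.** *Let Assumptions 4.1–4.3 hold and take $E=2\Delta$. Suppose that $h_t\le1/(16\kappa L)$ for all $t$, that $K\ge\kappa/2$, and that $\|y_0-y^*(x_0)\|\le G/L$. Then Generalized GDmax satisfies (5).*

This implies Theorem 4.8 of XCH in the same way, since that theorem requires $K\ge\kappa\log4$ or more.

**Corollary 4.6.** *In either theorem, let $\bar h$ be the upper bound on $h_t$. Then $\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|\le\epsilon$ in each of the following cases.*

1. *$h_t\equiv\bar h$ and $T\ge4\Delta/(\bar h\epsilon^2)$.*
2. *$\eta=\bar h\epsilon$, $S_t\ge\epsilon$, $\sum_{t<T}S_t\le A\sum_{t<T}(\epsilon+\|v_t\|)$, and $T\ge16A\Delta/(\bar h\epsilon^2)$.*

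The second case covers the adaptive scales of XCH, truncated below at $\epsilon$. One may take $A=1$ for the current gradient norm or its exponential moving average started at $\epsilon$, and $A=1+\log T$ for the running average.

#### 4.1.3. Analysis Results of SGDA and SGDmax

**Assumption 4.7.** The stochastic gradient $\nabla F(x,y;\xi)$ has mean $\nabla f(x,y)$ and variance at most $\sigma^2$.

**Theorem 4.8.** *Let Assumptions 4.1–4.3 and 4.7 hold. Fix $\delta\in(0,1)$ and $\epsilon>0$, put $D=\Delta+\sigma^2$, and take $E=8D/\delta$. Suppose that*

$$\|y_0-y^*(x_0)\|\le\frac{\delta G}{8L},\qquad b_x\ge\frac{\kappa\sigma^2}{\delta^2G^2\epsilon^2},$$

*and that the remaining parameters are as follows.*

- *For SGDA: $h_t\le\frac{\delta}{48\kappa^2L}$, $T=\frac{\kappa^2}{\delta^2\epsilon^2}$ and $b_y\ge\frac{\kappa L\eta_y^2}{\delta^2\epsilon^2}$.*
- *For SGDmax: $h_t\le\frac{\delta}{48\kappa L}$, $T=\frac{\kappa}{\delta^2\epsilon^2}$, $K\ge\frac\kappa2$ and $b_y\ge\frac{KL\eta_y^2}{\delta^2\epsilon^2}$.*

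*Then, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=0}^{T-1}\frac{\|\nabla\Phi(x_t)\|^2}{S_t}\le\frac{4D}{\delta\eta T}.\tag{6}$$

Theorems 4.13 and 4.17 of XCH assert (6) with constant $10$. Our hypotheses are more demanding in two places: $b_x$ is larger by a factor $\kappa/\delta^2$, and for SGDmax the bound on $b_y$ has $K$ in place of $\kappa$. Example 1 below refutes the printed statements, although we do not claim that our changes are the smallest possible. With $\delta$ fixed and $K=O(\kappa)$, the oracle count remains $O(\kappa^3\epsilon^{-4})$.

### 4.2. Sketch of Proof

Define

$$V(x,y)=\Phi(x)-\Phi^*+c\|y-y^*(x)\|^2,\qquad c=\frac{L}{12\kappa}.\tag{7}$$

The invariant is $V\le E$. The weight $c$ is chosen so that the invariant implies

$$\|\nabla\Phi(x)\|+L\|y-y^*(x)\|\le2G.$$

This says exactly that $(x,y)$ lies in the ball about $(x,y^*(x))$ of radius $(2G-\|\nabla\Phi(x)\|)/L$. On that ball, Definition 2.1 gives the Lipschitz constants $L$ and $l_y(0)$.

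Within the ball, a descent step of GDA costs at most a fraction $1/(2\kappa)$ of the term $c\|y-y^*(x)\|^2$, while an ascent step removes a fraction $1/\kappa$ of it. Thus $V$ decreases. This one fact both preserves the invariant and gives the rate.

### 4.3. Discussion

The table compares the two deterministic proofs.

| | XCH | This paper |
|---|---|---|
| Induction hypothesis | Four bounds | One bound |
| Induction step | Unrolled recursion and a double sum over the past | Current iterate only |
| Size of $\nabla_yf$ | Separate lemma, invariant and constant $C_0$ | Never estimated |
| Two cases for $\mathcal Y$ | Separate lemmas | One argument |
| Inner loop of GDmax | External convergence theorem | The ascent lemma, repeated |

Two choices account for the difference. First, we let the radius of the ball depend on the current gradient. The condition $V\le E$ allows $y$ to be far from $y^*(x)$ only when the gradient is small, and that is when the ball is large. Second, we center every ball at $(x,y^*(x))$, where the relevant value of $l_y$ is $l_y(0)$. Here we use the fact that Definition 2.1 gives one ball for both partial gradients, as XCH do in their equations (24) and (51).

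Our ascent lemma also closes a gap in the constrained case. Lemma A.4 of XCH bounds $\|\nabla_yf\|^2$ by a multiple of $\Phi(x)-f(x,y)$, which fails at a boundary maximizer with nonzero gradient.

**Example 1 (the printed stochastic theorems fail).** Let $\delta=10^{-5}$, $G=\sqrt{32/\delta}$, $\mathcal Y=[0,1]$, $x_0=y_0=0$ and

$$F(x,y;\xi)=\tfrac12x^2+\xi x-\tfrac12y^2-Gy.$$

With $p=\delta^4/8$, let $\xi$ take each of the values $\pm p^{-1/2}$ with probability $p/2$, and be zero otherwise. Then $l_x\equiv l_y\equiv1$, $\mu=\kappa=\sigma=D=1$ and $\Phi(x)=x^2/2$. In the notation of XCH, $G_x=G_y=G$ and $C_0=1$.

For $\epsilon=1/G$, both printed theorems allow $b_x=1$, $T=32/\delta^3$ and $h_t\equiv h=\delta/48$. The values of $b_y$ and $K$ do not affect $x_t$. Both theorems assert that $\sum_{t<T}hx_t^2\le10/\delta$ with probability at least $1-\delta$.

Here $x_{t+1}=(1-h)x_t-h\xi_t$. Consider the event that exactly one of $\xi_0,\dots,\xi_{T-1}$ is nonzero and that its index is below $T/2$. Its probability is $\frac T2p(1-p)^{T-1}\ge2\delta(1-4\delta)>\delta$. On this event, since $hT\ge1$,

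$$\sum_{t<T}hx_t^2\ge\frac{h^2}{p}\cdot\frac{1-(1-h)^T}{2-h}\ge\frac{h^2}{4p}=\frac1{1152\,\delta^2}>\frac{10}\delta.$$

## 5. Conclusion

Under generalized smoothness, no separate argument is needed to bound the trajectory of GDA. One sublevel set of (7) provides the local estimates, and the decrease of (7) keeps the iterates in that set. The same lemmas handle inner loops and stochastic gradients.

## A. Convergence Analysis of Generalized GDA

For a point $(x,y)$, write $y^*=y^*(x)$, $g=\nabla_xf(x,y^*)$ and $e=\|y-y^*\|$. In both cases of Assumption 4.3 we have $l_y(\|\nabla_yf(x,y^*)\|)=l_y(0)$.

For $u>0$ with $u\ge\|g\|$, let $B_u$ be the closed ball about $(x,y^*)$ of radius $(2u-\|g\|)/l_x(2u)$. Apply Definition 2.1 with $G_1=2u-\|g\|$ and let $G_2\downarrow0$. This gives:

$$\text{on }B_u,\quad\nabla_xf\text{ is }l_x(2u)\text{-Lipschitz and }\nabla_yf\text{ is }l_y(0)\text{-Lipschitz.}\tag{8}$$

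The first lemma is the standard regularity argument of Lin et al. (2020), localized as in XCH.

**Lemma A.1.** *We have $\nabla\Phi(x)=g$. If $u$ is as above, $\ell=l_x(2u)$ and $\|d\|\le u/(2\kappa\ell)$, then*

$$\|y^*(x+d)-y^*\|\le\kappa\|d\|,\qquad\Phi(x+d)\le\Phi(x)+\langle g,d\rangle+\kappa\ell\|d\|^2.$$

*Proof.* Put $x'=x+d$ and $y'=y^*(x')$. The radius of $B_u$ is at least $u/\ell$, so $(x',y^*)\in B_u$. Strong concavity, the optimality of $y'$ and $y^*$, and (8) give in turn

$$\begin{aligned}\mu\|y'-y^*\|^2&\le\langle\nabla_yf(x',y^*)-\nabla_yf(x',y'),\,y'-y^*\rangle\\&\le\langle\nabla_yf(x',y^*)-\nabla_yf(x,y^*),\,y'-y^*\rangle\le l_y(0)\|d\|\,\|y'-y^*\|.\end{aligned}$$

By (3), this proves the first inequality.

The difference $\Phi(x')-\Phi(x)$ lies between $f(x',y^*)-f(x,y^*)$ and $f(x',y')-f(x,y')$. Both equal $\langle g,d\rangle+o(\|d\|)$, so Danskin's formula $\nabla\Phi(x)=g$ holds at every $x$.

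Finally, $(x',y')$ is within $2\kappa\|d\|\le u/\ell$ of $(x,y^*)$, so (8) gives $\|\nabla\Phi(x+d)-g\|\le2\kappa\ell\|d\|$. Integrating along the segment from $x$ to $x+d$ proves the second inequality. □

The next lemma replaces the simultaneous induction. Its first step is the gradient bound of Li et al. (2023), which XCH also use.

**Lemma A.2.** *If $V(x,y)\le E$, then $\|g\|\le G$ and $\|g\|+Le\le2G$. In particular, $(x,y)\in B_G$.*

*Proof.* If $g\ne0$, take $u=\|g\|$ and $d=-g/(2\kappa\ell)$ in Lemma A.1. Since $\Phi(x+d)\ge\Phi^*$, we get

$$\|g\|^2\le4\kappa\,l_x(2\|g\|)\,(\Phi(x)-\Phi^*).$$

This also holds if $g=0$. By (4), $\|g\|\le G$, and so $l_x(2\|g\|)\le L$. Therefore

$$(\|g\|+Le)^2\le4\|g\|^2+\tfrac43L^2e^2\le16\kappa L\,V(x,y)\le4G^2.\qquad\square$$

For the ascent step we apply the textbook projected gradient estimate (see Bubeck, 2015) inside the ball, and then observe that the ball constraint is inactive.

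**Lemma A.3.** *If $V(x,y)\le E$ and $p=y+\eta_y\nabla_yf(x,y)$, then*

$$\|\Pi_{\mathcal Y}p-y^*\|^2\le\|p-y^*\|^2-\|p-\Pi_{\mathcal Y}p\|^2\le(1-1/\kappa)e^2.\tag{9}$$

*Proof.* Let $\phi=f(x,\cdot)$, $C=\{w\in\mathcal Y:(x,w)\in B_G\}$ and $w=\Pi_Cp$. By Lemma A.2, $y\in C$. By (8) and (3), $\nabla\phi$ is $1/\eta_y$-Lipschitz on $C$. Together with strong concavity, this gives

$$\langle\nabla\phi(y),w-y\rangle-\frac{\|w-y\|^2}{2\eta_y}\le\phi(w)-\phi(y)\le\phi(y^*)-\phi(y)\le\langle\nabla\phi(y),y^*-y\rangle-\frac\mu2e^2.$$

Multiply by $2\eta_y$ and complete the squares. This yields the middle inequality in

$$\|w-y^*\|^2\le\|p-y^*\|^2-\|p-w\|^2\le(1-\mu\eta_y)e^2\le(1-1/\kappa)e^2.$$

The first inequality is the projection inequality for $C$, and the last is (3). Hence $\|w-y^*\|$ is strictly less than the radius of $B_G$. So $w$ minimizes $\|p-\cdot\|^2$ locally on $\mathcal Y$, and by convexity $w=\Pi_{\mathcal Y}p$. □

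**Lemma A.4.** *Let $V(x,y)\le E$, $0<\gamma\le1$ and $0<h\le\gamma/(16\kappa L)$. If $\|hv\|\le G/(2\kappa L)$, then for every $y'\in\mathcal Y$,*

$$V(x-hv,y')+\frac h2\|g\|^2+\frac h4\|v\|^2\le\Phi(x)-\Phi^*+\Big(1+\frac\gamma8\Big)c\|y'-y^*\|^2+\frac h2\|v-g\|^2.\tag{10}$$

*The vector $v=\nabla_xf(x,y)$ has norm at most $2G$ and meets the condition on $v$. For this vector, the last term is at most $\frac{3\gamma}8ce^2$.*

*Proof.* Lemma A.1 with $u=G$, the polarization identity and Young's inequality give

$$\begin{aligned}\Phi(x-hv)&\le\Phi(x)+\tfrac h2\big(\|v-g\|^2-\|g\|^2-\|v\|^2\big)+\kappa Lh^2\|v\|^2,\\ \|y'-y^*(x-hv)\|^2&\le(1+\tfrac\gamma8)\|y'-y^*\|^2+\tfrac9\gamma\kappa^2h^2\|v\|^2.\end{aligned}$$

Add $c$ times the second line to the first. Since $(\kappa L+9c\kappa^2/\gamma)h\le7/64<1/4$, we obtain (10).

For $v=\nabla_xf(x,y)$, Lemma A.2 and (8) give $\|v-g\|\le Le$ and $\|v\|\le\|g\|+Le\le2G$. Thus $\|hv\|\le G/(8\kappa L)$ and $\frac h2\|v-g\|^2\le\frac{\gamma L}{32\kappa}e^2=\frac{3\gamma}8ce^2$. □

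**Proof of Theorem 4.4.** Write $V_t=V(x_t,y_t)$ and $P_t=\frac{h_t}2\|\nabla\Phi(x_t)\|^2+\frac{h_t}4\|v_t\|^2$. Since $G^2=8\kappa L\Delta$, we have $V_0\le\Delta+cG^2/L^2=\frac53\Delta\le E$.

Suppose $V_t\le E$. Apply Lemma A.4 with $\gamma=1/\kappa$ and $y'=y_{t+1}$, and bound $\|y_{t+1}-y^*(x_t)\|^2$ by Lemma A.3. Because $(1+\frac\gamma8)(1-\gamma)+\frac{3\gamma}8\le1$, we get

$$V_{t+1}+P_t\le V_t.$$

In particular $V_{t+1}\le E$, so this holds for all $t$. Summing gives $\sum_tP_t\le V_0\le2\Delta$, which implies (5). □

## B. Convergence Analysis of Generalized GDmax

**Proof of Theorem 4.5.** Keep the notation $P_t$, and let $U_t=\Phi(x_t)-\Phi^*+\frac32c\|y_t-y^*(x_t)\|^2$. Then $V(x_t,y_t)\le U_t$ and $U_0\le2\Delta=E$. If $U_t\le E$, Lemma A.4 with $\gamma=1$ and $y'=y_t$ gives

$$V(x_{t+1},y_t)+P_t\le U_t\le E.$$

By Lemma A.3, an ascent step from a point with $V\le E$ does not increase $V$, so that lemma applies to all $K$ inner steps. They multiply the squared distance to $y^*(x_{t+1})$ by at most $(1-1/\kappa)^K\le\exp(-1/2)<2/3$. Hence $U_{t+1}\le V(x_{t+1},y_t)\le U_t-P_t$. Induction and summation again give $\sum_tP_t\le2\Delta$. □

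**Proof of Corollary 4.6.** The first case is immediate from (5). For the second, let $\bar v$ and $\bar g$ be the averages of $\|v_t\|$ and $\|\nabla\Phi(x_t)\|$ over $t<T$. The bound $\sum_tP_t\le2\Delta$ and the Cauchy–Schwarz inequality give

$$2\bar g^2+\bar v^2\le\frac{8\Delta}{\eta T}\,A(\epsilon+\bar v)\le\frac\epsilon2(\epsilon+\bar v).$$

This forces $\bar v\le\epsilon$, and then $\bar g\le\epsilon$. □

## C. Convergence Analysis of Generalized SGDA and SGDmax

The induction is now replaced by the classical maximal inequality for supermartingales (see Kushner, 1967), in the following form.

**Lemma C.1.** *Let $M_0,\dots,M_N\ge0$ be adapted to $(\mathcal F_n)$, with $M_0$ deterministic. Let $a>0$ and $\nu_n\ge0$ be constants such that $\mathbb E[\min\{M_{n+1},a\}\mid\mathcal F_n]\le M_n+\nu_n$ whenever $M_n<a$. Then $\Pr(\max_nM_n\ge a)\le(M_0+\sum_n\nu_n)/a$.*

*Proof.* Let $\tau$ be the first $n$ with $M_n\ge a$, and put $Z_n=\min\{M_{n\wedge\tau},a\}$. Then $\mathbb EZ_{n+1}\le\mathbb EZ_n+\nu_n$ and $a\Pr(\tau\le N)\le\mathbb EZ_N$. □

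**Proof of Theorem 4.8.** Put $\gamma=1/\kappa$ for SGDA and $\gamma=1$ for SGDmax, so that $h_t\le\bar h:=\delta\gamma/(48\kappa L)$. We first add noise to the two steps at a point with $V(x,y)\le E$.

*Descent.* Let $v=\nabla_xf(x,y)+\zeta$. For every $\zeta$, every $h\in(0,\bar h]$ and every $y'\in\mathcal Y$,

$$\min\Big\{V(x-hv,y')+\frac h2\|g\|^2,\;E\Big\}\le\Phi(x)-\Phi^*+\Big(1+\frac\gamma8\Big)c\|y'-y^*\|^2+\frac\gamma4ce^2+\bar h\|\zeta\|^2.\tag{11}$$

This is trivial if $\bar h\|\zeta\|^2>E$. Otherwise $\|hv\|\le2\bar hG+\sqrt{\bar hE}\le G/(2\kappa L)$, so (10) applies. Its last term is at most $\bar hL^2e^2+\bar h\|\zeta\|^2$, and $\bar hL^2\le\gamma c/4$. Since (11) holds for each realization, $h$ may depend on the noise.

*Ascent.* Let $y^+=\Pi_{\mathcal Y}q$, where $q$ has mean $p=y+\eta_y\nabla_yf(x,y)$ and variance at most $\eta_y^2\sigma^2/b_y$. We have $\|y^+-y^*\|^2\le\|q-y^*\|^2-\operatorname{dist}^2(q,\mathcal Y)$, and $\operatorname{dist}^2(\cdot,\mathcal Y)$ is convex. Jensen's inequality and the second inequality in (9) give

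$$\mathbb E\|y^+-y^*\|^2\le(1-1/\kappa)e^2+\eta_y^2\sigma^2/b_y.\tag{12}$$

Now set $a=2D/\delta\le E$, $\nu_x=\bar h\sigma^2/b_x$ and $\nu_y=\frac32c\eta_y^2\sigma^2/b_y$. At the current point $(x,y)$, let

$$M=\Phi(x)-\Phi^*+\omega ce^2+\frac12\sum_sh_s\|\nabla\Phi(x_s)\|^2,$$

where the sum runs over the descent steps already made and $\omega\in[1,\frac32]$ is specified next. Note that $M<a$ implies $V\le E$.

*SGDA.* Take $\omega=1$ and index $M$ by iterations. We have $(1+\frac\gamma8)(1-\gamma)+\frac\gamma4\le1$. So (11) and (12) give the hypothesis of Lemma C.1 with increment $\nu_x+\nu_y$.

*SGDmax.* Index $M$ by individual descent and ascent steps. Take $\omega=\frac32$ initially, and $\omega=(\frac32)^{k/K}$ when $k$ ascent steps have followed the latest descent step. A descent step changes $\omega$ from $\frac32$ to $1$, so (11) with $y'=y$ gives the hypothesis with increment $\nu_x$. For an ascent step, $(\frac32)^{1/K}(1-1/\kappa)\le1$ because $K\ge\kappa/2$, so (12) gives it with increment $\nu_y$.

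In both cases, substituting the parameters and $G^2=32\kappa LD/\delta$ shows that $M_0\le\Delta+D/16$, that the increments $\nu_x$ total at most $2D/3$, and that the increments $\nu_y$ total at most $\sigma^2/8$. These three bounds sum to less than $2D=\delta a$. By Lemma C.1, with probability at least $1-\delta$ the final value of $M$ is below $a$. On that event $\sum_{t<T}h_t\|\nabla\Phi(x_t)\|^2\le4D/\delta$, which is (6). □
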